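# Safeguarding the Multipliers in Smoothed Unit Commitment: Clipping Converges, Mixing Can Oscillate

Claude

*Autonomous unpublished manuscript*

*Abstract*—The unit commitment method of Bertsekas, Lauer, Sandell, and Posbergh smooths each minimization in a dynamic program by means of multipliers, from which a schedule is later read. It calls for a safeguard that keeps the multipliers away from zero, but does not specify one. We ask which safeguards make the multipliers converge, assuming strictly feasible demand and reserve constraints and exact solution of each smoothed problem. Under clipping, all multipliers converge geometrically, including those at states that the limiting schedule never visits. No uniqueness or nondegeneracy assumption is needed. Every other continuous, symmetric, memoryless rule for pairs of multipliers, such as mixing with the uniform distribution, fails on some two-unit system: a startup probability alternates forever between values near zero and near one. For units with affine fuel costs, this completely determines the convergent rules of that class.

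## I. INTRODUCTION

Lagrangian methods for scheduling a power system have two tasks. They must find prices for energy and reserve, and they must indicate which units to run. The method of Bertsekas, Lauer, Sandell, and Posbergh [1], which builds on [2], does both. Each minimum in the dynamic program of a unit is replaced by a weighted exponential approximation. The resulting smooth dual functional is maximized, the weights are updated, and the process is repeated. The weights, called *multipliers*, are the decision probabilities of a randomized schedule, and the final commitment is obtained by rounding them.

Two points are left open in [1, Sec. IV]. The convergence argument for the dual problem requires a mechanism that keeps the multipliers away from zero, and no mechanism is named. Also, only the limit points of the multipliers are analyzed. A footnote judges it unlikely that there is ever more than one.

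This paper shows that the second point depends on how the first is resolved. Our question is *which safeguards make the multipliers converge*. For a pair of multipliers $(y,1-y)$ and a small $\beta>0$, three obvious replacements for $y$ are

$$\min\{\max\{y,\beta\},1-\beta\},\qquad (1-2\beta)y+\beta,\qquad \frac{\max\{y,\beta\}}{\max\{y,\beta\}+\max\{1-y,\beta\}}. \tag{1.1}$$

The first rule clips, the second mixes, and the third imposes a floor and renormalizes. Under strict feasibility, and with each smoothed problem solved exactly, we prove the following.

1) *With clipping, every multiplier converges geometrically*, however degenerate the problem is.

2) *With any other continuous symmetric rule for pairs, there is a two-unit system on which a startup multiplier oscillates forever.*

In particular the third rule in (1.1) can fail, although it is within $\beta^2$ of the first.

Related work falls into two groups. The first treats exponential and entropic methods without a safeguard. Tseng and Bertsekas [3] prove convergence of the multipliers in the ordinary exponential method, and Cruz Neto *et al.* [4] prove dual convergence of Bregman proximal methods for linear programs. Cominetti and San Martín [5] describe the exponential penalty path through a sequence of minimax problems, an idea that we adapt in Section VI. The link between smoothed dynamic programming and conditional entropy is developed in [6]. Last-iterate results for constrained Markov decision processes, such as [7] and [8], concern methods that take gradient steps in the prices.

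The second group treats the safeguards themselves. Mixing and clipping were studied in online learning by Herbster and Warmuth [9], [10], and there they have essentially equivalent regret bounds [11]. The closest source for our positive result is the alternating minimization theory of Csiszár and Tusnády [12], whose three- and four-point inequalities we use. That theory has a fixed objective and does not control probabilities conditioned on events whose probability tends to zero. Here the objective changes, and such conditional probabilities are among the multipliers. We know of no earlier classification of safeguards by convergence.

Sections II and III describe the problem and the method, and state the theorem. Section IV shows why the safeguard should not simply be omitted. Sections V and VI prove convergence under clipping, first for constant and then for increasing smoothing parameters. Section VII constructs the oscillating systems, and Section VIII discusses the scope of the results.

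## II. PROBLEM FORMULATION

We use the model of [1], with $I$ units and $N$ periods. In each period a unit is up or down, and a change of state incurs a startup or shutdown cost. When unit $i$ is up, it provides emergency power $g_i^e$ and runs at one of the breakpoints, or *levels*, of its convex piecewise linear fuel cost $C_i$. Intermediate outputs are not needed in the dual or relaxed problem. A unit with affine cost has at most two levels.

Let $J$ be the finite set of joint schedules. For $j\in J$ we use the following notation.

$c_j$  The total cost.

$a_j$  The vector in $\mathbb R^{2N}$ listing, for each period $t$, generation minus the demand $D^t$, and emergency power minus the reserve requirement $R^t$.

With all $2N$ prices collected in $\lambda$, the dual functional and its optimal value are

$$q(\lambda)=\min_{j\in J}\,(c_j-a_j\cdot\lambda),\qquad q^*=\max_{\lambda\ge0}q(\lambda). \tag{2.1}$$

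A probability law $Q$ on $J$ is *feasible* if $\sum_jQ(j)a_j\ge0$. The *relaxed problem* is to minimize $c(Q)=\sum_jQ(j)c_j$ over feasible laws. By linear programming duality its value is $q^*$. We assume throughout that

$$\text{some schedule has } a_j>0 \text{ in every component.} \tag{2.2}$$

Arrange the decisions in a tree, unit by unit and period by period, with each up decision followed by a choice of level. The leaves form the set $J$. We write $v\to u$ when $u$ is a child of $v$, and $Q(u)$ for the probability of passing through $u$.

## III. THE METHOD AND ITS SAFEGUARD

Give each internal node $v$ a parameter $\delta_v>0$ and each nonroot node $u$ a weight $\pi_u>0$. For leaf payoffs $x\in\mathbb R^J$, define

$$V_j=x_j,\qquad V_v=\frac1{\delta_v}\log\sum_{u:\,v\to u}\pi_ue^{\delta_vV_u},\qquad \bar\pi_u=\pi_ue^{\delta_v(V_u-V_v)}. \tag{3.1}$$

Let $V(x;\pi)$ be the value at the root. The numbers $\bar\pi_u$ are the transition probabilities of a law $P$ on $J$, which we call the law *associated* with $(x,\pi)$. These definitions apply to any finite tree, even if the weights at a node do not sum to one.

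In the method of [1], the weights at a node are the multipliers of the corresponding decision, denoted there by $(z,1-z)$ or $(y_{i1}^t,y_{i2}^t,\dots)$. The parameter $\delta_v$ is the initial value of their $d_i^t$. Fix $w\ge1$ and put $d_k=w^k$. Iteration $k=0,1,\dots$ finds a maximizer $\lambda_k\ge0$ of

$$\tilde q_k(\lambda)=-\frac1{d_k}V\big((d_k(a_j\cdot\lambda-c_j))_{j\in J};\,\pi_k\big). \tag{3.2}$$

A maximizer exists by (2.2). Let $x_k$, $\bar\pi_k$, and $P_k$ be the resulting payoffs, updated multipliers, and law.

Adding a constant to all payoffs below a node adds that constant to its value and leaves the transition probabilities below it unchanged. Hence all copies of a decision in the tree keep equal multipliers, and (3.1), (3.2) reproduce [1, (4.10)–(4.19)]. We disregard the unused multiplier of the state that a unit does not occupy at time 0.

A *safeguard* consists of one continuous map for each $n$, from probability vectors of length $n$ to strictly positive ones, commuting with permutations of the entries. The weights $\pi_{k+1}$ are obtained by applying it to $\bar\pi_k$ at every node. On pairs it has the form $(y,1-y)\mapsto(m(y),1-m(y))$, where $m(1-y)=1-m(y)$.

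*Clipping* with floors $\beta_n\in(0,1/n]$ is the safeguard

$$p\mapsto\big(\max\{\beta_n,sp_u\}\big)_u, \tag{3.3}$$

where $s\in[0,1]$ makes the sum one. On pairs this is the first rule in (1.1). By the Kuhn–Tucker conditions, (3.3) maximizes $\sum_up_u\log\pi_u$ over probability vectors with entries at least $\beta_n$ (compare [10]). It is also Lipschitz. Indeed, if $p,p'$ have images $\pi,\pi'$ and factors $s\ge s'$, then $\pi_u\ge\pi'_u-|p_u-p'_u|$, so $\|\pi-\pi'\|_1\le2\|p-p'\|_1$.

Call a sequence *negligible* if it is $O(\gamma^k)$ for some $\gamma\in(0,1)$. A sequence *converges geometrically* if it differs negligibly from a constant.

**Theorem.** *Assume (2.2), and let each function (3.2) be maximized exactly.*

*a) Under clipping, every component of $\bar\pi_k$ and of $\pi_k$ converges geometrically. This holds for every $w\ge1$, all positive initial multipliers, and all positive initial parameters. If $w>1$, the limit of $P_k$ solves the relaxed problem.*

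*b) Suppose that a safeguard does not act on pairs by clipping, and let $0<\eta<1/4$. There is a system of two units with affine fuel costs, satisfying (2.2), with the following property. Start all multipliers at $1/2$ and all parameters at a sufficiently large common value $\delta$. Then for every $w\ge1$, the updated multiplier for starting unit 1 in period 0 is below $2\eta$ for all even $k$ and above $1-2\eta$ for all odd $k$. For $w=1$ and fixed $\delta$, this persists under small perturbations of the system data.*

Since units with affine costs involve only pairs, *a safeguard gives convergence on all such systems if and only if it acts on pairs by clipping*.

We record some identities for later use (compare [6]). Define

$$H(Q\|\pi)=\sum_{v\to u}\frac{Q(u)}{\delta_v}\log\frac{Q(u)}{Q(v)\pi_u}.$$

For a positive law $P$, let $H(Q\|P)$ be the same expression with the transition probabilities of $P$ as weights. By the chain rule, it is within constant factors of the relative entropy. Therefore

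$$C^{-1}\|Q-P\|^2\le H(Q\|P)\le C\|Q-P\|^2/\min_jP(j), \tag{3.4}$$

where $C$ depends only on the tree and its parameters.

Telescoping (3.1) along the path to a leaf $j$ gives

$$x_j-V(x;\pi)=\sum_{v\to u\text{ on the path}}\delta_v^{-1}\log(\bar\pi_u/\pi_u). \tag{3.5}$$

Averaging under any law $Q$ yields

$$V(x;\pi)=Q\cdot x-H(Q\|\pi)+H(Q\|P). \tag{3.6}$$

Thus $V$ is convex in $x$, with gradient $P$. The optimality conditions for $\lambda_k$ say that $P_k$ is feasible and that $\sum_jP_k(j)a_j\cdot\lambda_k=0$. With (3.6), they give

$$P_k=\arg\min\{d_kc(Q)+H(Q\|\pi_k):\ Q\text{ feasible}\}. \tag{3.7}$$

Under any safeguard the term $H(Q\|\pi_k)$ is bounded, so $c(P_k)=q^*+O(1/d_k)$. This proves the last assertion of a), once convergence is known.

## IV. THE NEED FOR A SAFEGUARD

The method stops when $\tilde q_k(\lambda_k)-q(\lambda_k)$ is small. Each path in the tree has at most $2IN$ arcs. If all multipliers are at least $\beta$, then

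$$0\le\tilde q_k(\lambda)-q(\lambda)\le\frac{2IN\log(1/\beta)}{w^k\min_v\delta_v}. \tag{4.1}$$

For $w>1$ and a tolerance proportional to $I$, the number of iterations is therefore bounded independently of the number of units, their costs, and their sizes. *Without a safeguard there is no such bound, even for two units and one period.*

To see this, let unit 1 have the single level $1/L$ at cost $1/L$, and let unit 2 have the single level 1 at cost 2. There are no transition costs, the reserve requirement is zero, and the demand is $1+3/(4L)$. Start with $\delta_v=1$ and up probabilities $1/2$, and set $\pi_{k+1}=\bar\pi_k$.

The reserve price is zero, so let $\lambda_k$ denote the energy price. Put $\tau_k=\sum_{l\le k}d_l$ and $\theta_k=\sum_{l\le k}d_l(\lambda_l-1)$. Demand is met exactly when

$$\frac1{1+e^{\theta_k/L}}+\frac L{1+e^{\theta_k-\tau_k}}=\frac14. \tag{4.2}$$

The root $\theta_k$ exceeds $L\log3$ and increases with $\tau_k$. It therefore yields positive prices, and these are the iterates.

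As $L\to\infty$, we have $\theta_k=L\log3+o(1)$ uniformly for $\tau_k\le L$. In this range $\lambda_0=1+L\log3+o(1)$, and $\lambda_k=1+o(1)$ for $k\ge1$. Consequently

$$q^*\to2,\qquad q(\lambda_0)\to2-\tfrac14\log3,\qquad q(\lambda_k)\to1\quad(k\ge1).$$

Since $\tilde q_k(\lambda_k)\ge q^*$, for large $L$ even a 10 percent stopping test fails as long as $\tau_k\le L$.

## V. CLIPPING WITH CONSTANT PARAMETERS

By (3.7), the price step minimizes a function of $(Q,\pi)$ over $Q$. Clipping minimizes the same function over $\pi$. In this section we derive geometric convergence from this observation, in a form that tolerates the errors arising in Section VI. The proof combines the inequalities of [12] with an error bound argument in the manner of [13].

We use Hoffman's bound [14]: if $Gx\ge b$ is solvable, the distance from any point to its solution set is at most a constant, depending only on $G$, times the violation at that point.

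Call a nonempty polyhedron $Y$ *coercive* if it has no nonzero recession direction $r\le0$. Its subsets $\{x\in Y:\max_jx_j\le C\}$ are then bounded. Note that $V(x;\pi)=\max_jx_j+O(1)$, uniformly on compact sets of positive weights.

Consider any tree, with a polytope $K_v$ of positive weight vectors at each internal node, and let $K=\prod_vK_v$. For a positive law $P$, let $\Pi(P)$ minimize $H(P\|\pi)$ over $\pi\in K$. By strong convexity, $\Pi$ is Lipschitz on laws bounded away from zero.

**Lemma 1.** *Let $Y$ be coercive, and let $P_k$ be associated with $(x_k,\pi_k)$. Suppose that*

$$\operatorname{dist}(x_k,Y),\qquad V(x_k;\pi_k)-\min_YV(\cdot\,;\pi_k),\qquad \pi_{k+1}-\Pi(P_k)$$

*are negligible. Then $P_k$, $\pi_k$, and $x_k$ converge geometrically.*

*Proof.* For given $k$, put $\hat\pi=\Pi(P_k)$, let $\hat x$ minimize $V(\cdot\,;\hat\pi)$ on $Y$, and let $\hat P_{k+1}$ be the associated law. All weights lie in a compact set of positive vectors, and coercivity bounds all payoffs. Hence the laws $P_k$ and $\hat P_k$ are bounded away from zero. On such laws $H(Q\|\cdot)$ is Lipschitz, uniformly in $Q$.

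Let $\sigma(Q)=\inf_{x\in Y}Q\cdot x$, a concave polyhedral function. Optimality of $\hat x$ means that $\hat P_{k+1}\cdot\hat x=\sigma(\hat P_{k+1})$. By (3.6),

$$H(\hat P_{k+1}\|P_{k+1})=V(x_{k+1};\pi_{k+1})-\hat P_{k+1}\cdot x_{k+1}+H(\hat P_{k+1}\|\pi_{k+1}).$$

Up to a negligible term, the right side is at most $V(\hat x;\hat\pi)-\hat P_{k+1}\cdot\hat x+H(\hat P_{k+1}\|\hat\pi)=0$. By (3.4), $P_k-\hat P_k$ is negligible.

Identity (3.6) also gives, for every $Q$,

$$H(Q\|\hat\pi)-\sigma(Q)\ge H(\hat P_{k+1}\|\hat\pi)-\sigma(\hat P_{k+1})+H(Q\|\hat P_{k+1}). \tag{5.1}$$

At a node reached by $Q$, let $p$ and $r$ be the transition probabilities of $P_k$ and $Q$. For $\pi\in K$, optimality of $\hat\pi$ gives $\sum_up_u\pi_u/\hat\pi_u\le1$. By Jensen's inequality, $\sum_ur_u\log[r_u\hat\pi_u/(p_u\pi_u)]\ge0$. Summing over nodes with factors $Q(v)/\delta_v$, we obtain

$$H(Q\|\hat\pi)\le H(Q\|\pi)+H(Q\|P_k). \tag{5.2}$$

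Define $F(Q)=\min_{\pi\in K}H(Q\|\pi)-\sigma(Q)$ on the polytope of laws where $\sigma$ is finite. Then (5.1) and (5.2) imply

$$F(\hat P_{k+1})+H(Q\|\hat P_{k+1})\le F(Q)+H(Q\|P_k). \tag{5.3}$$

The function $F$ is continuous. Let $F^*$ be its minimum and $\mathcal O$ its set of minimizers. Summing (5.3) for a fixed $Q\in\mathcal O$ shows that $F(\hat P_k)\to F^*$. Thus $\mathcal O$ contains a positive law $P^*$.

We next show that, for some $\kappa>0$,

$$F(Q)-F^*\ge\kappa\operatorname{dist}(Q,\mathcal O)^2. \tag{5.4}$$

Introduce the variables $\nu_u=Q(v)\pi_u$ for $v\to u$. The admissible pairs $(Q,\nu)$ form a polytope, and $F(Q)$ is the minimum over $\nu$ of

$$f(Q,\nu)=\sum_{v\to u}\delta_v^{-1}Q(u)\log\frac{Q(u)}{\nu_u}-\sigma(Q).$$

Let $(P^*,\nu^*)$ minimize $f$, and put $\omega_u=P^*(u)/\nu_u^*$. With $\chi(a,b)=a\log(a/b)-a+b$, we can write

$$f(Q,\nu)=\ell(Q,\nu)+\sum_{v\to u}\delta_v^{-1}\chi(Q(u),\omega_u\nu_u),$$

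where $\ell$ is convex and polyhedral. The last sum vanishes to second order at $(P^*,\nu^*)$, so this point also minimizes $\ell$. The minimizers of $f$ are therefore the admissible pairs with $\ell\le F^*$ and $Q(u)=\omega_u\nu_u$ for all $u$. On bounded sets, $\chi(a,b)$ is at least a positive multiple of $(a-b)^2$. Hoffman's bound now gives (5.4).

Put $\Delta(P)=\min_{Q\in\mathcal O}H(Q\|P)$. By (5.3), (5.4), and (3.4), there is $\kappa'>0$ such that

$$(1+\kappa')\Delta(\hat P_{k+1})\le\Delta(P_k).$$

Since $P_k-\hat P_k$ is negligible, so is $\Delta(P_k)$. If $Q$ attains $\Delta(P_k)$, then (5.3) and (3.4) place both $P_k$ and $\hat P_{k+1}$ at negligible distance from $Q$. Hence $P_{k+1}-P_k$ is negligible, and $P_k$ converges geometrically.

The same follows for $\pi_k$, since $\Pi$ is Lipschitz. It then follows for $\min_YV(\cdot\,;\pi_k)$, which is locally Lipschitz in the weights, and finally for $x_k$ by (3.5). ∎

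For the unit commitment problem, put

$$Y=\{(a_j\cdot\lambda-c_j)_{j\in J}:\lambda\ge0\}. \tag{5.5}$$

This polyhedron is coercive by (2.2), and $x_k$ minimizes $V(\cdot\,;\pi_k)$ over $d_kY$. When $w=1$, Lemma 1 proves part a) of the theorem.

## VI. CLIPPING WITH INCREASING PARAMETERS

Now let $w>1$. Some schedules may have probabilities tending to zero, so convergence of $P_k$ would not imply convergence of all multipliers. We treat the schedules in layers of decreasing probability and apply Lemma 1 to each layer.

Call a sequence *regular* if it equals $\alpha d_k+\alpha'$ plus a negligible term, for constants $\alpha,\alpha'$. Linear combinations preserve regularity. So does the recursion for $V_v$ in (3.1), if its weights converge geometrically to positive limits.

For a nonempty set $B$ of leaves, let $T_B$ be the union of the paths from the root to $B$. A superscript $B$ denotes a quantity computed in $T_B$, without renormalizing the weights. Call $B$ *settled* if:

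1) $x_{k,j}$ is regular for each $j\in B$;

2) at each internal node of $T_B$, the weights of all its children in the full tree converge geometrically;

3) $P_k(J\setminus B)/\min_{j\in B}P_k(j)$ is negligible.

It suffices to show that $J$ is settled. In that case each $\log\bar\pi_{k,u}$ is regular and nonpositive, so $\bar\pi_{k,u}$ converges geometrically.

**Lemma 2.** *Consider any tree in which the weights at each node are either constant or updated by clipping. Let $Y_k=\{x:Gx\ge b_k\}$ be coercive, with $G$ fixed and $b_k$ regular. Suppose that $x_k\in Y_k$ minimizes $V(\cdot\,;\pi_k)$ over $Y_k$ up to a negligible error in value. Then some set of leaves is settled.*

*Proof.* Write $b_k=d_kb+b'+e_k$ with $e_k$ negligible. The right sides for which a system of linear inequalities is solvable form a closed cone. Hence $Y_\infty=\{x:Gx\ge b\}$ is nonempty, and it is coercive. After subtracting a common multiple of $d_k$ from all payoffs, we may assume that $\min_{x\in Y_\infty}\max_jx_j=0$.

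Choose $x^\circ$ in the relative interior of $Y_\infty\cap\{x\le0\}$, and put $B=\{j:x_j^\circ=0\}$. This set is nonempty, and every point of $Y_\infty\cap\{x\le0\}$ vanishes on it.

Let a superscript 0 select the rows of $Gx\ge b$ that are active at $x^\circ$. Define

$$X_k=\{\xi:G^0\xi\ge(b'+e_k)^0\},\qquad X=\{\xi:G^0\xi\ge(b')^0\}.$$

Since $x_k-d_kx^\circ\in X_k$, the set $X$ is nonempty. By Hoffman's bound, its Hausdorff distance from $X_k$ is negligible. If $Z$ is the projection of $X$ on the coordinates in $B$, then $\operatorname{dist}(x_k^B,Z)$ is negligible.

The polyhedron $Z$ is coercive. Otherwise some $r$ would satisfy $G^0r\ge0$ and $0\ne r^B\le0$. For small $s>0$, the point $x^\circ+sr$ would then lie in $Y_\infty\cap\{x\le0\}$ without vanishing on $B$.

Let $M_k=\min_ZV^B(\cdot\,;\pi_k)$. The minimizers are bounded, and by Hoffman's bound they lift to bounded points of $X$. Move these negligibly to points $\xi_k\in X_k$. For large $k$, the point $d_kx^\circ+\xi_k$ satisfies the inactive rows too, so it lies in $Y_k$. Its payoffs outside $B$ are at most a negative multiple of $d_k$, and they contribute negligibly to $V$. Thus, up to negligible terms,

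$$M_k\le V^B(x_k^B;\pi_k)\le V(x_k;\pi_k)\le M_k. \tag{6.1}$$

In particular $x_k^B$ is bounded, and $P_k^B$ is bounded away from zero on $B$.

Taking $Q=P_k^B$ in (3.6) gives $V-V^B=H(P_k^B\|P_k)$. By (6.1) and (3.4), $P_k-P_k^B$ is negligible. This proves 3). It also shows that, at the nodes of $T_B$, the vector $\bar\pi_k$ differs negligibly from the transition probabilities of $P_k^B$, extended by zeros.

At a clipped node of $T_B$, let $K_v$ be the projection of the clipped simplex on the retained children. At a node with constant weights, let $K_v$ be the corresponding single point. Since clipping is Lipschitz, the retained part of $\pi_{k+1}$ differs negligibly from $\Pi(P_k^B)$. Lemma 1, applied to $T_B$ and $Z$, shows that $x_k^B$ and $P_k^B$ converge geometrically. This gives 1), and the Lipschitz property of clipping gives 2). ∎

Lemma 2 with $Y_k=d_kY$ provides a settled set in the original tree. We now show that *every settled set $B\ne J$ is contained in a larger one*.

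Let $U$ be the set of nodes outside $T_B$ whose parents lie in $T_B$. Below, $v$ denotes the parent of $u\in U$. Fix $k$, use the weights $\pi_k$, and consider the *competitors* $x\in d_kY$ that agree with $x_k$ on $B$. They all have the same values $V_v^B$ and the same law $P^B$. Put

$$\epsilon_u(x)=\pi_ue^{\delta_v(V_u(x)-V_v^B)},\qquad E(x)=\sum_{u\in U}\frac{P^B(v)}{\delta_v}\epsilon_u(x). \tag{6.2}$$

At an internal node $v$ of $T_B$, the difference $W_v=V_v-V_v^B\ge0$ satisfies

$$e^{\delta_vW_v}=\sum_{u\in T_B}\bar\pi_u^Be^{\delta_vW_u}+\sum_{u\in U}\epsilon_u,$$

where both sums run over children of $v$. If $\epsilon=\max_u\epsilon_u$ is small, induction from the leaves gives $W_v=O(\epsilon)$ and

$$W_v=(1+O(\epsilon))\Big(\sum_{u\in T_B}\bar\pi_u^BW_u+\delta_v^{-1}\sum_{u\in U}\epsilon_u\Big).$$

All terms are nonnegative, so at the root

$$V(x;\pi_k)-V^B=(1+O(\epsilon))E(x). \tag{6.3}$$

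The constants depend only on the tree and its parameters.

At $x=x_k$, property 3) makes $\bar\pi_{k,u}$ negligible for $u\in U$. Deleting these children therefore changes each sum in (3.1) by a negligible fraction. By induction from the leaves, all $W_v$ are negligible. It follows that $P^B(v)=P_k(v)$, and that the term of $E(x_k)$ indexed by $u$ equals $P_k(u)/\delta_v$, both with negligible relative error.

By 3) again, $E(x_k)/\min_vP^B(v)$ is negligible. Hence $\epsilon$ is negligible uniformly over the competitors with $E(x)\le E(x_k)$. Since $x_k$ minimizes $V$ exactly, (6.3) shows that *$x_k$ minimizes $\log E$ over all competitors, up to a negligible error*.

The function $\log E$ is itself the root value of a tree. Take a new root with parameter 1, and attach each $u\in U$ to it with constant weight 1. Keep the subtree below $u$, divide its parameters by $\delta_v$, and give its leaves the payoffs

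$$x_j'=\delta_vx_j+\log\frac{P^B(v)\pi_{k,u}}{\delta_v}-\delta_vV_v^B. \tag{6.4}$$

The updated multipliers in these subtrees are unchanged, so their weights still follow the clipping rule.

By 1) and 2), the additive term in (6.4) is regular. In the variables $x'$, the competitors therefore form a polyhedron with a fixed matrix and a regular right side. It is coercive, because a nonpositive recession direction would give one of $Y$ that vanishes on $B$. Lemma 2 yields a set $B'\subseteq J\setminus B$ that is settled in the new tree.

Properties 1) and 2) now hold for $B\cup B'$ in the original tree. The probability of a leaf $j$ in the new tree is within constant factors of $P_k(j)/P_k(J\setminus B)$. Thus $P_k(J\setminus(B\cup B'))$ is negligible relative to each leaf probability in $B'$. It was already negligible relative to each one in $B$, so 3) holds too.

After finitely many enlargements, $J$ is settled. This completes the proof of part a).

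## VII. OSCILLATION UNDER EVERY OTHER RULE

We now prove part b). In the system constructed below, two units share a long run. Their shares determine their level probabilities. The safeguard distorts these probabilities, which changes the smoothed cost of the run at the next iteration. Summed over many periods, this effect reverses the shares.

### A. Choice of Probabilities

Suppose that $m$ is constant near every $y\in(0,1)$ with $m(y)\ne y$. Then it is constant on each component of the set of such points, so no component can have fixed points at both ends. Since $m(1/2)=1/2$ and $m(0)>0$, the fixed points form an interval $[\beta,1-\beta]$ with $\beta>0$, and $m$ is clipping.

For any other rule, there is therefore a closed interval $A\subset(0,1)$ on which $m$ is not constant, and which is disjoint from $m(A)$. By symmetry we may take $m(A)$ to the right of $A$. Subdividing $A$, we find $\kappa>0$ and arbitrarily close points $y_1,y_2\in A$ with

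$$m(y_2)-m(y_1)\ge\kappa|y_2-y_1|>0.$$

Define $y_0$ and $\varepsilon$, which may have either sign, by

$$y(z)=y_0+\varepsilon/z,\qquad y(\eta)=y_1,\qquad y(1-\eta)=y_2. \tag{7.1}$$

Then $|\varepsilon|$ is a fixed multiple of $|y_2-y_1|$. For small $|\varepsilon|$, the point $y_0$ stays in a compact subset of $(0,1)$ to the left of $m(A)$.

Let $\operatorname{kl}(p,r)$ be the relative entropy of $(p,1-p)$ with respect to $(r,1-r)$. Its derivative in $r$ is $(r-p)/[r(1-r)]$. Hence

$$\Gamma:=\operatorname{kl}(y_0,m(y_2))-\operatorname{kl}(y_0,m(y_1))\ge\kappa'|\varepsilon|, \tag{7.2}$$

with $\kappa'>0$ independent of $\varepsilon$.

### B. The System

Let $n$ be a positive integer, and put $\rho=|\varepsilon|^{3/2}$ and $n'=\lceil(1+\rho)n\rceil$. There are $N=n+n'+2$ periods, in any order:

- $n$ *low* periods with demand $1+y_0+\varepsilon$, and one exceptional low period with demand $1+y_0-\eta y_0$;
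- $n'$ *high* periods with demand $2-\varepsilon$, and one exceptional high period with demand $2+\eta y_0$.

Unit 1 has levels 1 and 2, and unit 2 has levels $1+y_0$ and $2+y_0$. Their fuel costs are

$$C_1(g)=g+f,\qquad C_2(g)=2g,\qquad f=\frac{(1+y_0)(n+1)+2(n'+1)}N<2.$$

Both units are initially down. Each has emergency power 3, shutdown cost zero, and startup cost $S=3N-(1+y_0)(n+1)$. The reserve requirement is always 3. Condition (2.2) holds.

Set the reserve price to 1, and the energy price to 1 in low periods and 2 in high periods. The best profits per period of a running unit are as follows.

| Period | Unit 1 | Unit 2 |
|---|---|---|
| Low | $3-f$, at either level | $2-y_0$, at the lower level only |
| High | $5-f$, at the upper level only | $3$, at either level |

These profits are positive, and for each unit they total $S$ over the horizon. At these prices, a unit's best schedules are therefore to stay down throughout, or to run throughout at the indicated levels.

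Let $\mathcal M$ be the compact set of laws generated by the multipliers of [1], with zeros allowed. It contains every $P_k$. Consider its members that use only best schedules and meet all constraints with equality.

The reserve constraints force the units to run with probabilities $z$ and $1-z$. The demand constraints then determine the level probabilities. In an ordinary low period, unit 1 uses its upper level with conditional probability $y(z)$. In an ordinary high period, unit 2 uses its lower level with conditional probability $y(1-z)$. In the exceptional periods, $-\eta y_0$ replaces $\varepsilon$. These are valid probabilities exactly when $\eta\le z\le1-\eta$.

Call the resulting law $Q_z$. By complementary slackness, *the optimal laws in $\mathcal M$ are exactly the $Q_z$ with $\eta\le z\le1-\eta$*. Under $Q_z$, each decision that carries a multiplier is reached with probability at least $\eta$. On laws in $\mathcal M$ near these, the multipliers are therefore continuous functions of the law.

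### C. The Limiting Iteration

With all parameters equal to $\delta$, the quantity $\delta H(Q\|\pi)$ is the ordinary relative entropy $\mathrm{KL}(Q\|\pi)$. By (3.7), for large $\delta$ an iteration approximately minimizes $\mathrm{KL}(Q_z\|\pi)$ over $z$. We first study this exact minimization.

Let $\pi$ be the safeguarded multipliers of $Q_\zeta$, and put

$$r_1=m(y(\zeta)),\qquad r_2=m(y(1-\zeta)),\qquad h=-\log m(1).$$

For the initial multipliers, take instead $r_1=r_2=1/2$ and $h=\log2$. In either case, a decision made with certainty contributes $h$ times the probability of reaching it. An ordinary low period thus contributes, through its level decisions,

$$\varphi(z,r_1)=z\operatorname{kl}(y(z),r_1)+(1-z)h,$$

and an ordinary high period contributes $\varphi(1-z,r_2)$. The up and down decisions after period 0 contribute a term independent of $z$. The initial decisions and the exceptional periods contribute $O(1)$. Therefore, uniformly in $z$ and $\zeta$,

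$$\mathrm{KL}(Q_z\|\pi)=n\psi(z)+\text{const}+O(1),\qquad \psi(z)=\varphi(z,r_1)+(1+\rho)\varphi(1-z,r_2). \tag{7.3}$$

Since $zy'(z)=y_0-y(z)$, differentiation gives

$$\partial_z\varphi(z,r)=\operatorname{kl}(y_0,r)-\operatorname{kl}(y_0,y(z))-h.$$

The middle term is $O(\varepsilon^2)$ on $[\eta,1-\eta]$. Hence

$$\psi'(z)=\operatorname{kl}(y_0,r_1)-\operatorname{kl}(y_0,r_2)+\rho\,[h-\operatorname{kl}(y_0,r_2)]+O(\varepsilon^2). \tag{7.4}$$

For small $|\varepsilon|$, (7.2) and (7.4) give the following signs throughout $[\eta,1-\eta]$.

1) For the initial multipliers, the bracket is the binary entropy of $y_0$. Since $\rho$ dominates $\varepsilon^2$, we have $\psi'>0$.

2) For $\zeta=\eta$, we have $\psi'=-\Gamma+O(\rho)<0$.

3) For $\zeta=1-\eta$, we have $\psi'=\Gamma+O(\rho)>0$.

Fix such an $\varepsilon$. By continuity of $m$, there is $s\in(0,\eta/2)$ such that the signs in 2) and 3) persist, with a uniform margin, for $\zeta$ within $s$ of the respective endpoint.

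Now fix $n$ large. By (7.3), if $\zeta$ is within $s$ of one endpoint, every minimizer of $\mathrm{KL}(Q_z\|\pi)$ is within $s/2$ of the other. For the initial multipliers, every minimizer is within $s/2$ of $\eta$.

### D. Finite Parameters

Let

$$\mathcal A_0=\{Q_z:\eta\le z\le\eta+s\},\qquad \mathcal A_1=\{Q_z:1-\eta-s\le z\le1-\eta\}.$$

By continuity and compactness, we can choose $r\in(0,\eta/2)$ with the following property. If $P\in\mathcal M$ is within $\ell_1$ distance $r$ of $\mathcal A_i$, and $\pi$ denotes its safeguarded multipliers, then every minimizer of $\mathrm{KL}(Q_z\|\pi)$ lies in $\mathcal A_{1-i}$. For each $i$, these weights $\pi$ form a compact set.

Let $P(\pi,d)\in\mathcal M$ minimize $d\,c(Q)+\mathrm{KL}(Q\|\pi)$ over feasible laws. Comparison with $Q_z$ gives, for every $z$,

$$c(P(\pi,d))\le q^*+O(1/d),\qquad \mathrm{KL}(P(\pi,d)\|\pi)\le\mathrm{KL}(Q_z\|\pi).$$

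Let $d\to\infty$ while $\pi$ converges within the compact set for $\mathcal A_i$. Every limit point of $P(\pi,d)$ is then some $Q_z$ that minimizes the limiting relative entropy, so it belongs to $\mathcal A_{1-i}$.

It follows that, for all $d$ above some $\delta_0$ and all such $\pi$, the law $P(\pi,d)$ is within $r/2$ of $\mathcal A_{1-i}$. After increasing $\delta_0$, the same argument puts the first iterate within $r/2$ of $\mathcal A_0$.

By (3.7), $P_k=P(\pi_k,\delta w^k)$. For $\delta\ge\delta_0$, induction shows that $P_k$ is within $r$ of $\mathcal A_0$ for even $k$ and of $\mathcal A_1$ for odd $k$. Since $s+r<\eta$, the startup multiplier of unit 1 alternates as claimed.

Finally, let $w=1$ and fix $\delta$. By (2.2), the maximizing prices remain bounded under small changes of the data. The law in (3.7) is unique, so it depends continuously on the weights and the data. A sufficiently small perturbation changes it by less than $r/2$, uniformly over the weights considered above, and the same induction applies. This completes the proof of part b).

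## VIII. SUMMARY AND EXTENSIONS

Under strict feasibility and exact maximization, the expectation in [1] that the multipliers have a single limit point is correct for clipping. It is false for every safeguard, as defined in Section III, that acts differently on pairs. When $w>1$, clipping also provides the iteration bound implied by (4.1), which is lost if the safeguard is omitted.

The proof of convergence uses only a finite decision tree and (2.2). It therefore covers minimum up and down times, and startup costs that depend on time spent down. In the oscillating example, any prescribed common initial parameter can be used, since increasing that parameter is equivalent to scaling up the costs.

The oscillating systems may have long horizons. For $w>1$ they rely on a tie in the relaxed problem, as any oscillation of $P_k$ must, and their relaxed costs still tend to $q^*$. We have not estimated the geometric rate in part a). For vectors of length three or more, we have shown that clipping suffices but have not classified the alternatives. Discontinuous rules and rules that depend on the iteration history also lie outside the classification.
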